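\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}[section]
\newcommand{\one}{\mathbf{1}}

\title{Square-Root Error Bounds for Feature-Based Belief Aggregation in Partially Observable Markov Decision Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the error of feature-based belief aggregation for a finite partially observable Markov decision problem (POMDP) with discount factor $\alpha$. Li, Hammar, and Bertsekas bounded this error by $\epsilon/(1-\alpha)$, where $\epsilon$ is the largest variation of the optimal cost over the footprint of a representative belief. Under the same assumptions, we prove a bound whose discretization term involves only the square root of the span $S$ of the optimal cost. We then modify the uniform grid so that, with $N$ feature states, $m$ representative beliefs, and stage costs of range $\Gamma$, this term is $O\big(m^{-1/(N-1)}\sqrt{\Gamma S}/(1-\alpha)\big)$ with an absolute constant. The worst-case horizon dependence of the discretization error thereby drops from $(1-\alpha)^{-2}$ to $(1-\alpha)^{-3/2}$. For fixed $N$, we show that the new rate is optimal in $m$, $\Gamma$, $S$, and $\alpha$ among discretizations chosen independently of the problem data. No hard aggregation scheme attains it, and the earlier bound cannot yield it for any grid.
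\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the approximate solution of a partially observable Markov decision problem (POMDP) over an infinite horizon, with discount factor $\alpha\in(0,1)$. The sets $X=\{1,\dots,n\}$, $U$, and $Z$ of states, controls, and observations are finite. When control $u$ is applied at state $i$, the system moves to state $j$ with probability $p_{ij}(u)$, at cost $g(i,u,j)$. It then emits observation $z$ with probability $p(z\,|\,j,u)$.

Following \cite{Ast65}, we take as state the belief $b$, the conditional distribution of $i$ given the past, which ranges over a simplex $B$. We write $\hat g(b,u)$ for the expected stage cost, $\hat p(z\,|\,b,u)$ for the probability of the next observation, and $F(b,u,z)$ for the Bayes update. The optimal cost function $J^*$ is the unique bounded solution of
\begin{equation}\label{eq:bellman}
J^*(b)=\min_{u\in U}\Big[\hat g(b,u)+\alpha\sum_{z\in Z}\hat p(z\,|\,b,u)J^*\big(F(b,u,z)\big)\Big],\qquad b\in B.
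\end{equation}
It is continuous and concave; see \cite{SmS73,Ber12}.

A common way to approximate $J^*$ is to replace $B$ by a finite set of beliefs. Interpolation between these beliefs gives lower bounds on $J^*$ \cite{Lov91,YuB04}. Error estimates for grid-based and point-based methods usually combine a Lipschitz constant of order $(1-\alpha)^{-1}$ with a contraction argument. The result is the mesh size times $(1-\alpha)^{-2}$, or a higher power for the cost of a policy \cite{EKM05,PGT06}. The same second power governs the discretization of general continuous-state problems \cite{ChT89}. Recent analyses of belief quantization use contraction or stability conditions on the filter \cite{DKY23,KES26}, which we do not assume.

Our starting point is the method of Li, Hammar, and Bertsekas \cite{LHB25}, which first groups the states into $N$ feature states and then discretizes the beliefs over those. Their main result \cite[Prop.~5]{LHB25} is that the resulting approximation $\tilde J$ satisfies
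\begin{equation}\label{eq:old}
|J^*(b)-\tilde J(b)|\le\frac{\epsilon}{1-\alpha},\qquad b\in B,
\end{equation}
where $\epsilon$ is the largest variation of $J^*$ over the beliefs that give positive weight to a common representative. This extends a bound of Tsitsiklis and Van Roy \cite{TvR96}. Li and Bertsekas \cite{LiB26} prove a version for general aggregation. They point out that it can be poor, because it depends only on the supports of the aggregation probabilities.

The proof of Eq.~\eqref{eq:old} uses nothing specific to POMDP. We use two specific facts: $J^*$ is concave, and the unnormalized belief update is linear. Let $\Gamma$ be the range of the stage cost. Let $S$ be the span (maximum minus minimum) of $J^*$ over the beliefs that the features can represent, so that $S\le\Gamma/(1-\alpha)$. We obtain three results.
\begin{itemize}
\item[(i)] For every scheme covered by Eq.~\eqref{eq:old}, we prove in Prop.~\ref{prop:main} that
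\[
|J^*(b)-\tilde J(b)|\le\frac{\epsilon_0+4\sqrt{(\beta+\iota)\Gamma S}}{1-\alpha}.
\]
Here $\epsilon_0\le\epsilon$ is due to the features alone. The numbers $\beta$ and $\iota$ measure the bias of the discretization and the information that it adds, and they do not depend on the POMDP.
\item[(ii)] We square and renormalize the points of the uniform grid of resolution $\rho$, and construct weights for which $\beta=0$ and $\iota\le N^2/\rho^2$. The discretization error is then at most $4N\Gamma\rho^{-1}(1-\alpha)^{-3/2}$ (Prop.~\ref{prop:squared_bound}).
\item[(iii)] We prove a lower bound for all discretizations that matches the bound for this grid up to a factor depending only on $N$ (Prop.~\ref{prop:minimax}). Hard aggregation, interpolation on the uniform grid when $N\ge4$, and the bound \eqref{eq:old} all have $S$ in place of $\sqrt{\Gamma S}$ in the worst case (Prop.~\ref{prop:separation}).
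\end{itemize}

Several ideas in our proofs come from other work. That interpolation amounts to giving the controller extra information is explained in \cite{YuB04}, and is a form of the splitting of beliefs in \cite{AuM95}. Regularizing a solution before comparing it with a monotone scheme is a classical route to square-root estimates \cite{CrL84}. Our main regularization resembles the smoothing of \cite{Nes05}, and we analyze it through the optimality condition for log-optimal portfolios \cite[Ch.~16]{CoT06}. The squared grid is suggested by the familiar fact that relative entropy is locally Euclidean in the square roots of the probabilities.

We will illustrate the results on a version of a classical problem.

\begin{example}[Machine Replacement]\label{ex:machine}
A machine is either good or bad, and nothing is observed. Operating it costs $0$ if it is good and $1$ if it is bad. When operated, a good machine turns bad with probability $\kappa$, and a bad one stays bad. The other control is replacement, which costs $1$ and makes the next state good. We identify a belief with the probability $t$ that the machine is bad. Then $J^*(0)\le J^*(t)\le1+J^*(0)$, so $\Gamma=1$ and $S\le1$ for all $\alpha$ and $\kappa$.
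\end{example}

Section~\ref{sec:method} recalls the aggregation method and introduces the squared grid. Section~\ref{sec:analysis} proves the upper bounds on the error, and Section~\ref{sec:lower} the lower bounds.

\section{Feature-Based Belief Aggregation and the Squared Grid}\label{sec:method}

We first restate the method of \cite{LHB25} in a form suited to our analysis. Beliefs are row vectors, $|\cdot|$ is the $\ell_1$ norm, $\|\cdot\|$ is the maximum norm, and $\one$ is the vector of ones. Inequalities and logarithms are applied to vectors componentwise, and logarithms are natural.

\subsection{Dynamic System of Feature Beliefs}

Let $\mathcal F=\{1,\dots,N\}$ be the set of feature states, and $Q$ the simplex of distributions over $\mathcal F$. We are given disjoint nonempty sets $I_x\subset X$, $x\in\mathcal F$. Each $x$ has a disaggregation distribution $\{d_{xi}\}$ supported on $I_x$. Each state $j$ has an aggregation distribution $\{\phi_{jy}\}$ over $\mathcal F$, with $\phi_{jy}=1$ for $j\in I_y$. These define linear maps $D:Q\to B$ and $\Phi:B\to Q$ by
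\[
D(q)(i)=\sum_xq(x)d_{xi},\qquad\Phi(b)(y)=\sum_jb(j)\phi_{jy}.
\]
The conditions on the supports imply that $\Phi(D(q))=q$.

The \emph{feature model} consists of the matrices $P(u,z)$ and the vectors $c_u$ given by
\[
P_{xy}(u,z)=\sum_{i,j}d_{xi}p_{ij}(u)p(z\,|\,j,u)\phi_{jy},\qquad
c_u(x)=\sum_{i,j}d_{xi}p_{ij}(u)g(i,u,j).
\]
These matrices are nonnegative, and $\sum_zP(u,z)$ is stochastic for each $u$. We extend every function $J$ on $Q$ to nonnegative vectors by $J(\sigma)=|\sigma|J(\sigma/|\sigma|)$ and $J(0)=0$. The Bellman operator of the feature model then takes the form
\[
(TJ)(q)=\min_{u\in U}\Big[q\cdot c_u+\alpha\sum_zJ\big(qP(u,z)\big)\Big],
\]
and this formula holds for all nonnegative vectors $q$. For $q\in Q$ we have
\begin{equation}\label{eq:identity}
q\cdot c_u=\hat g\big(D(q),u\big),\qquad
qP(u,z)=\hat p\big(z\,|\,D(q),u\big)\,\Phi\big(F(D(q),u,z)\big).
\end{equation}

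\subsection{The Aggregate Problem}

A \emph{discretization} consists of a set $\tilde Q\subset Q$ of $m$ representative feature beliefs and, for each $q\in Q$, a distribution $\{\psi_{q\tilde q}\}$ over $\tilde Q$. As in \cite{LHB25}, we require $\psi_{\tilde q\tilde q}=1$ for $\tilde q\in\tilde Q$. For a vector $r$ indexed by $\tilde Q$, let
\[
(\Psi r)(q)=\sum_{\tilde q}\psi_{q\tilde q}r_{\tilde q}.
\]
We apply $\Psi$ to a function on $Q$ by first restricting it to $\tilde Q$.

The Bellman operator $H$ of the aggregate problem maps $r$ to the restriction of $T\Psi r$ to $\tilde Q$. By Eq.~\eqref{eq:identity}, it is the operator used in \cite{LHB25}. Both $T$ and $H$ are monotone contractions of modulus $\alpha$. With $r^*$ the fixed point of $H$, the cost function approximation is
\[
\tilde J(b)=(\Psi r^*)\big(\Phi(b)\big).
\]
The \emph{footprint} of $\tilde q$ is the set $B_{\tilde q}=\{b\mid\psi_{\Phi(b)\tilde q}>0\}$, and the constant in Eq.~\eqref{eq:old} is
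\[
\epsilon=\max_{\tilde q\in\tilde Q}\ \sup_{b,b'\in B_{\tilde q}}|J^*(b)-J^*(b')|.
\]

We describe a discretization by two numbers. Let $\bar q=\sum_{\tilde q}\psi_{q\tilde q}\,\tilde q$ be the mean representative of $q$. The \emph{bias} and the \emph{information} of the discretization are
\begin{equation}\label{eq:beta_iota}
\beta=\sup_{q\in Q}\frac{|q-\bar q|}{2},\qquad
\iota=\sup_{q\in Q}\sum_{\tilde q,x}\psi_{q\tilde q}\,\tilde q(x)\log\frac{\tilde q(x)}{\bar q(x)}.
\end{equation}
Terms with zero weight are omitted from such sums. The sum in Eq.~\eqref{eq:beta_iota} is the mutual information between a representative $\tilde q$ drawn according to $\psi_{q\tilde q}$ and a feature state drawn from $\tilde q$.

A discretization is \emph{hard} if all $\psi_{q\tilde q}$ are $0$ or $1$, in which case $\iota=0$. It is \emph{interpolating} if $\beta=0$.

\subsection{The Squared Grid}

Fix an integer $\rho\ge1$, and let $\delta$ range over the nonnegative integer vectors with $\sum_x\delta_x=\rho$. The uniform grid used in \cite{Lov91,LHB25} consists of the points $\delta/\rho$. The \emph{squared grid} consists of the points
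\[
\tilde q_\delta(x)=\frac{\delta_x^2}{a(\delta)},\qquad\text{where }a(\delta)=\sum_y\delta_y^2.
\]
Both grids have $\binom{\rho+N-1}{N-1}$ points.

To define the weights, let $\chi$ be the piecewise linear function on $[0,\infty)$ that interpolates $t^2$ at the integers. Given $q\in Q$, there is a unique $a>0$ for which the numbers $t_x=\chi^{-1}(a\,q(x))$ sum to $\rho$. We round them as in the Freudenthal interpolation of \cite{Lov91}. With $\xi$ uniform on $[0,1)$, we set
\[
\delta_x=\lfloor t_1+\dots+t_x+\xi\rfloor-\lfloor t_1+\dots+t_{x-1}+\xi\rfloor .
\]
The components of this random vector sum to $\rho$, and $\delta_x\in\{\lfloor t_x\rfloor,\lceil t_x\rceil\}$ has mean $t_x$. The vector takes at most $N$ values. We define
\begin{equation}\label{eq:weights}
\psi_{q\tilde q_\delta}=\Pr(\delta)\,\frac{a(\delta)}{a}.
\end{equation}

\begin{proposition}\label{prop:grid}
The squared grid with the weights \eqref{eq:weights} is a discretization with $\beta=0$ and $\iota\le N^2/\rho^2$.
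\end{proposition}

\begin{proof}
By construction, $E\{\delta_x^2\}=\chi(t_x)=a\,q(x)$. Hence $E\{a(\delta)\}=a$, the weights sum to one, and $\bar q=q$. If $q=\tilde q_\delta$, then $t=\delta$, so $\psi_{qq}=1$.

The sum in Eq.~\eqref{eq:beta_iota} equals
\[
\frac1a\sum_{x:\,q(x)>0}E\Big\{\delta_x^2\log\frac{\delta_x^2}{E\{\delta_x^2\}}\Big\}-\frac1aE\Big\{a(\delta)\log\frac{a(\delta)}a\Big\}.
\]
The last expectation is nonnegative by Jensen's inequality. Since $\log y\le y-1$, the term indexed by $x$ is at most $\mathrm{Var}(\delta_x^2)/E\{\delta_x^2\}$. Write $t_x=k+\theta$ with $k$ an integer and $0\le\theta<1$. Then
\[
\mathrm{Var}(\delta_x^2)=\theta(1-\theta)\big(k+(k+1)\big)^2\le(1-\theta)k^2+\theta(k+1)^2=E\{\delta_x^2\},
\]
by the Cauchy--Schwarz inequality. So the whole expression is at most $N/a$. Finally, $a=\sum_x\chi(t_x)\ge\sum_xt_x^2\ge\rho^2/N$.
\end{proof}

\section{Analysis of the Approximation Error}\label{sec:analysis}

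We now bound $J^*-\tilde J$ for an arbitrary choice of features and discretization. Let $g_{\min}$ and $g_{\max}$ be the extreme values of $g$, and define
\begin{align*}
f(q)&=J^*\big(D(q)\big),&S&=\max_Qf-\min_Qf,\\
\Gamma&=g_{\max}-g_{\min},&\epsilon_0&=\max_{b\in B}\big|J^*(b)-f\big(\Phi(b)\big)\big|.
\end{align*}
The function $f$ is continuous and concave. The beliefs $b$ and $D(\Phi(b))$ lie in the same footprints, so $\epsilon_0\le\epsilon$. When $\mathcal F=X$, we have $\epsilon_0=0$.

Both $(1-\alpha)J^*$ and $(1-\alpha)\tilde J$ take values in $[g_{\min},g_{\max}]$, so
\begin{equation}\label{eq:trivial}
S\le\frac\Gamma{1-\alpha},\qquad\|J^*-\tilde J\|\le\frac\Gamma{1-\alpha}.
\end{equation}
Moreover, Eqs.~\eqref{eq:bellman} and \eqref{eq:identity} give
\begin{equation}\label{eq:residual}
|f(\sigma)-(Tf)(\sigma)|\le\alpha\epsilon_0|\sigma|,\qquad\text{for all }\sigma\ge0.
\end{equation}

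\subsection{Two Regularizations of the Optimal Cost}

We begin with a standard comparison argument; cf.\ \cite{Gor95,TvR96}.

\begin{proposition}\label{prop:compare}
Let $J$ be a bounded function on $Q$, and let $\eta_1,\eta_2$ be scalars. If $J\le TJ+\eta_1$ and $J\le\Psi J+\eta_2$ on $Q$, then
\[
J\le\Psi r^*+\frac{\eta_1+\eta_2}{1-\alpha}\qquad\text{on }Q.
\]
The same holds with all three inequalities reversed.
\end{proposition}

\begin{proof}
Let $r$ be the restriction of $J$ to $\tilde Q$. On $\tilde Q$ we have $Hr\ge TJ-\alpha\eta_2\ge r-\eta_1-\alpha\eta_2$. Iterating $H$ gives $r^*\ge r-(\eta_1+\alpha\eta_2)/(1-\alpha)$. We apply $\Psi$ and use $\Psi r\ge J-\eta_2$. The reversed case is symmetric.
\end{proof}

When $\epsilon_0=0$, the choice $J=f$ gives Eq.~\eqref{eq:old}. That choice charges the worst interpolation error of $f$ at every stage. We will instead use functions that satisfy Bellman's equation less accurately than $f$, but are changed much less by $\Psi$. The first lies above $f$.

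\begin{proposition}\label{prop:plus}
Assume that $\epsilon_0\le\Gamma$. For every $\lambda>0$ there is a bounded function $f^+\ge f$ such that, on $Q$,
\[
f^+\le\Psi f^++(\lambda+S)(\beta+\iota),\qquad
f^+\le Tf^++\alpha\epsilon_0+\frac{4\Gamma S}{\lambda+S}.
\]
\end{proposition}

\begin{proof}
The statement is unaffected by adding a constant to $g$, so we assume that $\max_Qf=0$. Then $-S\le f\le0$ on $Q$ and $g_{\min}\le0\le g_{\max}$. In particular, $\|c_u\|\le\Gamma$. Define
\[
\mathcal V=\Big\{v\in\Re^N\;\Big|\;v\ge\tfrac12\one,\ \ q'\cdot v\le1-\frac{f(q')}\lambda\ \text{ for all }q'\in Q\Big\}.
\]
This set is closed and convex, and it contains $\one$. Taking $q'$ to be a vertex of $Q$, we see that each component of each $v\in\mathcal V$ lies in $[\frac12,1+S/\lambda]$. For $q\ge0$, let
\[
f^+(q)=-\lambda\max_{v\in\mathcal V}\,q\cdot\log v.
\]
For $q\in Q$ and $v\in\mathcal V$ we have $q\cdot\log v\le q\cdot v-1\le-f(q)/\lambda$. Hence $f^+\ge f$.

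To prove the first inequality, fix $q\in Q$. Let $v^{\tilde q}$ attain the maximum at $\tilde q$, and let $\bar v=\sum_{\tilde q}\psi_{q\tilde q}v^{\tilde q}\in\mathcal V$. Jensen's inequality gives
\[
\sum_{\tilde q,x}\psi_{q\tilde q}\,\tilde q(x)\log\frac{v^{\tilde q}_x\,\bar q(x)}{\bar v_x\,\tilde q(x)}
\le\log\sum_{\tilde q,x}\psi_{q\tilde q}\,\bar q(x)\frac{v^{\tilde q}_x}{\bar v_x}=0.
\]
It follows that $\sum_{\tilde q}\psi_{q\tilde q}\,\tilde q\cdot\log v^{\tilde q}\le\bar q\cdot\log\bar v+\iota$. The components of $\log\bar v$ lie in an interval of length $\log(2+2S/\lambda)\le1+S/\lambda$, so
\[
\bar q\cdot\log\bar v\le q\cdot\log\bar v+\beta\Big(1+\frac S\lambda\Big)\le-\frac{f^+(q)}\lambda+\beta\Big(1+\frac S\lambda\Big).
\]
Together these relations yield $f^+(q)\le(\Psi f^+)(q)+\lambda\iota+(\lambda+S)\beta$.

To prove the second inequality, fix $q\in Q$ and $u\in U$. Let $v$ attain the maximum at $q$, and put $\sigma(x)=q(x)/v_x$ and $\vartheta=S/(\lambda+S)$. The first-order optimality condition for $v$ is
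\begin{equation}\label{eq:optimality}
\sigma\cdot v'\le\sigma\cdot v=1,\qquad\text{for all }v'\in\mathcal V.
\end{equation}
With $v'=\one$ this gives $|\sigma|\le1$. The upper bound on $v$ gives $\sigma\ge(1-\vartheta)q$. Thus $\sigma-(1-\vartheta)q$ is nonnegative and has mass at most $\vartheta$. Since $g_{\max}\ge0$, we obtain
\begin{equation}\label{eq:sigma}
0\le1-|\sigma|\le\vartheta,\qquad
\sigma\cdot c_u\le(1-\vartheta)\,q\cdot c_u+\vartheta g_{\max}\le q\cdot c_u+\vartheta\Gamma.
\end{equation}

Next, let $v^z$ attain the maximum at $qP(u,z)$, and define the column vector
\[
w=(1-\alpha)\one+\alpha\sum_zP(u,z)v^z.
\]
Each component of $w$ is a convex combination of $1$ and the components of the vectors $v^z$. So $w\ge\frac12\one$, and by concavity of the logarithm,
\begin{equation}\label{eq:w}
-\lambda\,q\cdot\log w\le\alpha\sum_zf^+\big(qP(u,z)\big).
\end{equation}
For every $q'\in Q$, the constraints on the vectors $v^z$ and Eq.~\eqref{eq:residual} imply that
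\[
q'\cdot w\le1-\frac\alpha\lambda\sum_zf\big(q'P(u,z)\big)\le1-\frac{f(q')}\lambda+\frac{q'\cdot c_u+\alpha\epsilon_0}\lambda.
\]
Hence $w'=w-(c_u+\alpha\epsilon_0\one)/\lambda$ satisfies all the constraints of $\mathcal V$ that are indexed by $q'$. It also satisfies $w'\ge\frac12(1-\theta)\one$, where $\theta=2(\Gamma+\alpha\epsilon_0)/\lambda$. Therefore $(w'+\theta\one)/(1+\theta)$ belongs to $\mathcal V$, and Eq.~\eqref{eq:optimality} gives $\sigma\cdot w'\le1+\theta(1-|\sigma|)$.

We now use, in order, Eq.~\eqref{eq:w}, the inequality $\log y\le y-1$, this last estimate, and Eq.~\eqref{eq:sigma} together with $\epsilon_0\le\Gamma$:
\begin{align*}
f^+(q)-\alpha\sum_zf^+\big(qP(u,z)\big)
&\le\lambda\,q\cdot(\log w-\log v)\\
&\le\lambda(\sigma\cdot w-1)\\
&\le\sigma\cdot c_u+\alpha\epsilon_0+(2\Gamma+\alpha\epsilon_0)(1-|\sigma|)\\
&\le q\cdot c_u+\alpha\epsilon_0+4\vartheta\Gamma.
\end{align*}
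Since $u$ is arbitrary, the second inequality follows.
\end{proof}

The second regularization lies below $f$. It is simpler, because concavity now works in our favor.

\begin{proposition}\label{prop:minus}
For every $\lambda>0$ there is a bounded function $f^-\le f$ such that, on $Q$,
\[
f^-\ge\Psi f^--\lambda\beta,\qquad f^-\ge Tf^--\alpha\epsilon_0-\frac{\Gamma S}\lambda.
\]
\end{proposition}

\begin{proof}
This time we shift $g$ so that $\min_Qf=0$. Then $0\le f\le S$ on $Q$, and again $\|c_u\|\le\Gamma$. The extension of $f$ to nonnegative vectors is concave and homogeneous, hence superadditive. Being nonnegative, it is also nondecreasing. For $q\ge0$, let
\[
f^-(q)=\min_{0\le\sigma\le q}\big[f(\sigma)+\lambda|q-\sigma|\big].
\]
This function is homogeneous and satisfies $0\le f^-\le f$. Writing $\sigma(x)=\xi_xq(x)$ with $\xi\in[0,1]^N$ shows that $f^-$ is a minimum of concave functions of $q$, so it is concave.

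Fix $q\in Q$ and a minimizer $\sigma$. The componentwise minimum $\sigma'$ of $\sigma$ and $\bar q$ satisfies $f(\sigma')\le f(\sigma)$ and $|\sigma'|\ge|\sigma|-\beta$. Hence
\[
(\Psi f^-)(q)\le f^-(\bar q)\le f(\sigma')+\lambda(1-|\sigma'|)\le f^-(q)+\lambda\beta.
\]

Now let $u$ attain the minimum in $(Tf)(\sigma)$. For each $z$, the vector $\sigma P(u,z)$ is feasible in the definition of $f^-(qP(u,z))$. Using Eq.~\eqref{eq:residual}, we obtain
\[
(Tf^-)(q)\le(Tf)(\sigma)+(q-\sigma)\cdot c_u+\alpha\lambda|q-\sigma|\le f^-(q)+\alpha\epsilon_0+\Gamma|q-\sigma|.
\]
It remains to note that $\lambda|q-\sigma|\le f^-(q)\le S$.
\end{proof}

\subsection{Error Bound for a General Discretization}

We can now prove our main result.

\begin{proposition}\label{prop:main}
For every choice of features and discretization, and for all $b\in B$,
\begin{equation}\label{eq:main}
-\frac{\epsilon_0+2\sqrt{\beta\,\Gamma S}}{1-\alpha}\le J^*(b)-\tilde J(b)\le\frac{\epsilon_0+4\sqrt{(\beta+\iota)\Gamma S}}{1-\alpha}.
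\end{equation}
\end{proposition}

\begin{proof}
For the right inequality, we may assume that $\epsilon_0\le\Gamma$ and $(\beta+\iota)S<4\Gamma$, since otherwise it follows from Eq.~\eqref{eq:trivial}. We have $J^*(b)\le f^+(\Phi(b))+\epsilon_0$. Props.~\ref{prop:compare} and \ref{prop:plus} therefore give, for all $\lambda>0$,
\[
(1-\alpha)\big(J^*(b)-\tilde J(b)\big)\le\epsilon_0+(\lambda+S)(\beta+\iota)+\frac{4\Gamma S}{\lambda+S}.
\]
If $(\beta+\iota)S>0$, we take $\lambda=2\sqrt{\Gamma S/(\beta+\iota)}-S$, which is positive. If $S=0$ we let $\lambda\to0$, and if $\beta+\iota=0$ we let $\lambda\to\infty$.

Similarly, $J^*(b)\ge f^-(\Phi(b))-\epsilon_0$, so Props.~\ref{prop:compare} and \ref{prop:minus} give
\[
(1-\alpha)\big(\tilde J(b)-J^*(b)\big)\le\epsilon_0+\lambda\beta+\frac{\Gamma S}\lambda.
\]
Taking the infimum over $\lambda>0$ yields the left inequality.
\end{proof}

The term $\epsilon_0/(1-\alpha)$ cannot be reduced. Consider an uncontrolled problem in which state $1$ costs $1$ and leads to the cost-free absorbing state $2$. Take a single feature state that disaggregates to state $1$. Then $J^*(b)=b(1)$, $\epsilon_0=1$, and $\tilde J=1/(1-\alpha)$, so the left inequality is an equality at $b=(0,1)$.

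The convex hull condition of \cite[Prop.~6]{LHB25} implies that $\epsilon_0=\beta=0$. In that case Eq.~\eqref{eq:main} recovers the inequality $\tilde J\le J^*$ and bounds the gap by $4\sqrt{\iota\Gamma S}/(1-\alpha)$.

Equations \eqref{eq:old} and \eqref{eq:main} hold under the same assumptions, and on a particular problem either may be the smaller. The new bound needs no modulus of continuity for $J^*$. The next example shows that this can make a large difference when the horizon is long.

\begin{example}
Consider Example~\ref{ex:machine} with $\mathcal F=X$ and $\kappa=0$, so that $J^*(t)=\min\{t/(1-\alpha),1\}$. For any discretization, one of the finitely many footprints contains a sequence of positive beliefs tending to $0$. Hence $\epsilon=1$ for all $\alpha$ close enough to $1$, and Eq.~\eqref{eq:old} reduces to the trivial bound \eqref{eq:trivial}, however fine the grid. By contrast, for all $\alpha$ and $\kappa$, Prop.~\ref{prop:main} gives
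\[
(1-\alpha)\|J^*-\tilde J\|\le
\begin{cases}
\sqrt{8/\rho}&\text{for nearest neighbors on the uniform grid,}\\
8/\rho&\text{for the squared grid.}
\end{cases}
\]
In the first case we have used $\beta=1/(2\rho)$ and $\iota=0$.

The square root of $\beta$ is necessary. Take $\kappa=1/(3\rho)$. The nearest neighbor of $\kappa$ is $0$, so $\tilde J(0)=0$. Let $k$ be the least integer with $\sum_{l=0}^{k-1}\big(1-(1-\kappa)^l\big)\ge1$, so that $k\sim\sqrt{6\rho}$ as $\rho\to\infty$. Any $k$ consecutive stages have expected cost at least $1$, whether or not they include a replacement. Thus $(1-\alpha)J^*(0)\ge(1-\alpha)\alpha^k/(1-\alpha^k)$, which tends to $1/k$ as $\alpha\to1$.
\end{example}

\subsection{Error Bound for the Squared Grid}

For the squared grid the new bound is explicit, and it can be compared directly with $\epsilon$.

\begin{proposition}\label{prop:squared_bound}
For the squared grid of resolution $\rho$ and all $b\in B$,
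\[
-\frac{\epsilon_0}{1-\alpha}\le J^*(b)-\tilde J(b)\le\frac{\epsilon_0}{1-\alpha}+\frac{4N\sqrt{\Gamma S}}{\rho(1-\alpha)}\le\frac{\epsilon_0}{1-\alpha}+\frac{4N\Gamma}{\rho(1-\alpha)^{3/2}}.
\]
Moreover, the constant $\epsilon$ of this grid satisfies $\epsilon\ge S/\rho$.
\end{proposition}

\begin{proof}
The displayed inequalities follow from Props.~\ref{prop:grid} and \ref{prop:main}, and Eq.~\eqref{eq:trivial}.

For the last claim, note that $|f(q)-f(\tilde q)|\le\epsilon$ whenever $\psi_{q\tilde q}>0$. Suppose that $\delta'$ is obtained from $\delta$ by moving one unit between two components. The beliefs that correspond to $t=(1-\theta)\delta+\theta\delta'$, $0\le\theta<1$, give positive weight to $\tilde q_\delta$ and tend to $\tilde q_{\delta'}$ as $\theta\to1$. By continuity, $|f(\tilde q_\delta)-f(\tilde q_{\delta'})|\le\epsilon$.

The concave function $f$ attains its minimum at a vertex of $Q$, say the one for feature state $x$. Any $q$ with $q(x)>0$ gives positive weight to some $\tilde q_\delta$ with $\delta_x\ge1$. From there the vertex is reached by at most $\rho-1$ unit moves. Hence $f(q)-\min_Qf\le\rho\epsilon$, and by continuity this holds for all $q\in Q$.
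\end{proof}

Thus, when $\epsilon_0=0$ and $S>0$, the new bound is at most $4N\sqrt{\Gamma/S}$ times the bound \eqref{eq:old} for the same problem and the same grid. If $S$ is of order $\Gamma/(1-\alpha)$, the estimate $\epsilon/(1-\alpha)$ is replaced by $O(N\epsilon/\sqrt{1-\alpha})$.

\section{Lower Bounds on the Approximation Error}\label{sec:lower}

We next show that the rate of Prop.~\ref{prop:squared_bound} is the best possible. In this section $N\ge2$, and $\Gamma$ and $S$ are prescribed numbers with
\[
0<2\Gamma\le S\le\frac\Gamma{1-\alpha}.
\]
Let $\mathcal P$ be the class of POMDP with discount factor $\alpha$, equipped with $N$ feature states, for which $\epsilon_0=0$, the range of $g$ is at most $\Gamma$, and the span of $J^*$ is at most $S$. For a discretization of $Q$ with $m$ points, define
\[
\mathcal E=(1-\alpha)\sup_{\mathcal P}\|J^*-\tilde J\|,\qquad\Delta=m^{-1/(N-1)}.
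\]
The discretization is thus fixed first, and the problem may depend on it. We write $c_N$ and $C_N$ for positive constants that depend only on $N$ and may change from line to line.

\subsection{Two Preliminary Constructions}

Any nonnegative matrices $P(u,z)$ with $\sum_zP(u,z)$ stochastic, together with any vectors $c_u$, form the feature model of a POMDP with $\epsilon_0=0$. To see this, take $X=\mathcal F\times Z$ and $I_x=\{x\}\times Z$. Let $(x,z)$ move to $(y,z')$ with probability $P_{xy}(u,z')$, at cost $c_u(x)$ and with observation $z'$. The fixed point of $T$, composed with $\Phi$, solves Eq.~\eqref{eq:bellman} and so equals $J^*$.

It therefore suffices to construct feature models. We may also choose their discount factor.

\begin{proposition}\label{prop:reset}
Let $2\le\tau\le S/\Gamma$. Consider a feature model with discount factor $\alpha_0=1-1/\tau$ and costs in an interval of length $\Gamma_0>0$. Let $T_0$ and $H_0$ be its operators, with fixed points $f_0$ and $r_0$. Then for every $q^\circ\in Q$,
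\[
\mathcal E\ge\frac{\Gamma}{\tau\Gamma_0}\,\big|f_0(q^\circ)-(\Psi r_0)(q^\circ)\big|.
\]
\end{proposition}

\begin{proof}
By scaling the costs, we may assume that $\Gamma_0=\Gamma$. Note that $\alpha_0\le\alpha$. We multiply all the matrices by $\alpha_0/\alpha$, and add an observation whose matrix has every row equal to $(1-\alpha_0/\alpha)q^\circ$. With discount factor $\alpha$, the new model has $TJ=T_0J+(\alpha-\alpha_0)J(q^\circ)$ on $Q$. Substitution shows that its fixed points are
\[
f=f_0+\frac{\alpha-\alpha_0}{1-\alpha}f_0(q^\circ),\qquad
r^*=r_0+\frac{\alpha-\alpha_0}{1-\alpha}(\Psi r_0)(q^\circ).
\]
The span of $f$ is at most $\Gamma\tau\le S$, so the new model belongs to $\mathcal P$. Its error at $q^\circ$ is the original error multiplied by $(1-\alpha_0)/(1-\alpha)$.
\end{proof}

We also need many beliefs that are far from $\tilde Q$. Let
\[
M=\lceil16N/\Delta\rceil,\qquad h=\frac1{8NM},
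\]
so that $c_N\Delta\le h\le\Delta$. For $w\in\{M,\dots,2M-1\}^N$, put $q_w=w/|w|$. Every component of $q_w$ is at least $1/(2N)$. We call $w$, and also $q_w$, \emph{remote} if $\|q_w-\tilde q\|\ge h$ for all $\tilde q\in\tilde Q$.

The sum $|w|$ takes at most $NM$ values. Distinct vectors with the same sum give beliefs at distance at least $1/(2NM)=4h$. So at most $mNM\le M^N/2$ vectors fail to be remote, and at least half are remote.

\subsection{The Optimal Order of the Error}

\begin{proposition}\label{prop:minimax}
Let $m\ge1$.
\begin{itemize}
\item[(a)] Some discretization with at most $m$ points has $\mathcal E\le\min\{\Gamma,\,44\Delta\sqrt{\Gamma S}\}$.
\item[(b)] Every discretization with at most $m$ points has $\mathcal E\ge c_N\min\{\Gamma,\,\Delta\sqrt{\Gamma S}\}$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) If $\Delta>1/(4e)$, the claim follows from Eq.~\eqref{eq:trivial}. Otherwise $m\ge N$, and we take the squared grid with the largest $\rho$ that has at most $m$ points. Then
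\[
m<\binom{\rho+N}{N-1}\le\Big(\frac{e(\rho+N)}{N-1}\Big)^{N-1}.
\]
So $1/\Delta\le2e(1+\rho/N)$, and therefore $N/\rho\le4e\Delta$. We conclude by Prop.~\ref{prop:squared_bound} and Eq.~\eqref{eq:trivial}, since $16e<44$.

(b) The bound decreases with $m$, so we may assume that there are exactly $m$ points. Let
\[
\tau=\min\{S/\Gamma,\,2/\Delta^2\},\qquad\alpha_0=1-1/\tau,\qquad K=2\lfloor\sqrt\tau\rfloor.
\]
Then $\alpha_0\ge\frac12$, $K\ge2$, and $\sqrt\tau\le K\le2\sqrt\tau<3/\Delta$. We will construct a model whose controls are experiments, priced so that they bring no profit in the exact problem. In the aggregate problem they lead to remote beliefs, where the discretization yields a gain each time.

\emph{Step 1: Remote beliefs on a segment.} Let $w$ be remote, and draw $\tilde q$ according to $\psi_{q_w\tilde q}$. For some $x$, the inequality $|\tilde q(x)-q_w(x)|\ge h$ has probability at least $1/N$. Let $A=\{x\}$ if $E\{\tilde q(x)\}\ge q_w(x)$, and $A=\mathcal F\setminus\{x\}$ otherwise.

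Some pair $(x,A)$ is assigned in this way to at least $M^N/(4N)$ vectors. Among them, at least $M/(4N)$ agree in all components other than $x$. Their beliefs lie on a segment $q^t=tq^1+(1-t)q^0$, where $q^1$ is supported on $A$ and $q^0$ on its complement. Their parameters $t=q^t(A)$ lie in $[\frac1{2N},1-\frac1{2N}]$, and any two differ by at least $(N-1)M/(2NM)^2\ge h$.

Since $K+1\le4/\Delta\le M/(4N)$, these parameters contain at least $M/(8N(K+1))\ge M/(12NK)$ disjoint blocks of $K+1$ consecutive values. Let $t_0<\dots<t_K$ be a shortest block, and put $s=t_K-t_0$ and $L=96N^2$. Then
\[
Kh\le s\le12NK/M=LKh.
\]
If $Y_j=\tilde q(A)$, where $\tilde q$ is drawn according to the weights of $q^{t_j}$, then
\begin{equation}\label{eq:Y}
E\{Y_j\}\ge t_j,\qquad\Pr\big(|Y_j-t_j|\ge h\big)\ge\frac1N.
\end{equation}

\emph{Step 2: Comparison functions.} Set
\[
\gamma=\frac{h^2}{2N},\qquad\mu=\frac h{4NL},\qquad\nu=\frac1{64NL^3},\qquad\omega(t)=(t-t_0)(t_K-t).
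\]
Let $\Lambda$ vanish outside $[t_0,t_K]$, and on that interval let
\[
\Lambda(t)=\mu\sum_{j=1}^{K-1}\frac{(\min\{t,t_j\}-t_0)(t_K-\max\{t,t_j\})}s-\nu\,\omega(t).
\]
The $j$th fraction lies between $\omega(t)\omega(t_j)/s^3$ and $s/4$. Also $\omega(t_j)\ge\frac12sh\min\{j,K-j\}$, so $\sum_j\omega(t_j)\ge shK^2/8$. Since $\mu hK^2/(8s^2)\ge2\nu$, we obtain
\begin{equation}\label{eq:Lambda}
\nu\,\omega(t)\le\Lambda(t)\le\frac{\mu Ks}4\le\frac{\tau\gamma}2,\qquad t\in[t_0,t_K].
\end{equation}
The slopes of $\Lambda$ are at most $\mu K+\nu s\le s$ in absolute value. Between consecutive points $t_j$ we have $\Lambda''=2\nu$. The slope drops by $\mu$ at $t_1,\dots,t_{K-1}$. It does not drop at $t_0$ or $t_K$, because $\Lambda\ge0$.

Let $R(t)=\sqrt{t(1-t)}$ and $I=[t_0-h,t_K+h]\subset[\frac1{4N},1-\frac1{4N}]$. Let $V$ be $R$ plus the affine function for which $V(t_0-h)=0$ and $V'(t_0-h)=-s$. On $I$ we have
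\begin{equation}\label{eq:V}
2\le-V''\le C_N,\qquad|V|+|V'|\le C_Ns.
\end{equation}
Let $\bar V$ agree with $V$ on $I$ and continue along the tangents at the two ends. Put $W=\bar V-\Lambda$. We claim that
\begin{equation}\label{eq:gain}
E\{W(Y_j)\}\le W(t_j)-\gamma,\qquad j=0,\dots,K.
\end{equation}

Let $\ell$ be the right derivative of $W$ at $t_j$, so that $\ell\le-s+s=0$. Put $y=|Y_j-t_j|$. Let $y'$ be the length of the part of the segment from $t_j$ to $Y_j$ that lies in $I$, so that $\min\{y,h\}\le y'\le y$. This segment contains at most $1+y'/h$ of the points $t_0,\dots,t_K$. As a measure, $W''$ is bounded above by $-2$ times Lebesgue measure on $I$, plus a mass $\mu$ at each of those points. Taylor's formula with integral remainder gives
\[
W(Y_j)-W(t_j)-\ell(Y_j-t_j)\le-yy'+\mu y(1+y'/h).
\]
If $y<h$, the right side is at most $\mu h\le h^2/(4N)$. If $y\ge h$, it is at most $-(1-2\mu/h)yy'\le-\frac34h^2$. Taking expectations and using Eq.~\eqref{eq:Y} proves Eq.~\eqref{eq:gain}.

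\emph{Step 3: The model.} There is one control for each $\tilde q\in\tilde Q$; write $Y=\tilde q(A)$. Its expected cost at a belief $q$ will be an affine function $c(t)$ of $t=q(A)$. This is realized by the cost $c(1)$ on $A$ and $c(0)$ off $A$.

If $Y\notin[t_0,t_K]$, the control leaves the state unchanged and produces a null observation. Its cost is $1-\alpha_0$ times the tangent to $\bar V$ at $Y$. That line is tangent to $V$ at a point of $I$.

If $Y\in[t_0,t_K]$, choose $j$ with $Y\in[t_j,t_{j+1}]$, and write $Y=\pi_jt_j+\pi_{j+1}t_{j+1}$ as a convex combination. Put
\[
v=(Y-t_j)(t_{j+1}-Y),\qquad\theta=\frac\gamma{\gamma+\nu v}.
\]
With probability $1-\theta$, the control leaves the state unchanged and produces the null observation. Otherwise it performs the following experiment, with outcome $l\in\{j,j+1\}$. From a state in $A$, outcome $l$ is observed with probability $\pi_lt_l/Y$, and the next state is drawn from $q^1$. From a state outside $A$, it is observed with probability $\pi_l(1-t_l)/(1-Y)$, and the next state is drawn from $q^0$. At the belief $\tilde q$, outcome $l$ thus has probability $\theta\pi_l$ and leads to the belief $q^{t_l}$.

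Apply this control at any belief $q$, and let $t$ and $t'$ be the probabilities of $A$ before and after the update. Bayes' rule gives $E\{t'\}=t$ and $E\{R(t')\}=(1-\zeta)R(t)$, where
\[
\zeta=\theta\Big(1-\sum_l\pi_l\frac{R(t_l)}{R(Y)}\Big),\qquad0\le\zeta\le C_N\theta v\le C_Nh^2.
\]
The bounds on $\zeta$ follow from Eq.~\eqref{eq:V} and $\theta v\le\gamma/\nu$. Consequently,
\begin{equation}\label{eq:price}
V(t)-\alpha_0E\{V(t')\}=(1-\alpha_0)V(t)+\alpha_0\zeta R(t).
\end{equation}
The right side is concave in $t$, and we let $c$ be its tangent at $Y$.

By Eq.~\eqref{eq:V}, all costs are at most $C_N(s/\tau+h^2)$ in absolute value. Since $s\le2Lh\sqrt\tau$ and $h\le\sqrt{2/\tau}$, they lie in an interval of length $\Gamma_0=C_Nh/\sqrt\tau$.

\emph{Step 4: The error.} A concave function lies below its tangents. So for every control, $V(t)\le c(t)+\alpha_0E\{V(t')\}$ at every belief. By monotonicity of $T_0$, we have $f_0(q)\ge V(q(A))$ for all $q\in Q$.

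Next let $r_{\tilde q}=W(\tilde q(A))$. We show that $H_0r\le r$ by using at each $\tilde q$ its own control. If $Y\notin[t_0,t_K]$, this control gives $(1-\alpha_0)\bar V(Y)+\alpha_0W(Y)=W(Y)$. Otherwise, we use $\psi_{\tilde q\tilde q}=1$, Eqs.~\eqref{eq:gain} and \eqref{eq:price}, and the identity $\sum_l\pi_l\Lambda(t_l)=\Lambda(Y)+\nu v$:
\begin{align*}
(H_0r)(\tilde q)&\le c(Y)+\alpha_0(1-\theta)W(Y)+\alpha_0\theta\sum_l\pi_l\big(W(t_l)-\gamma\big)\\
&=V(Y)-\alpha_0\Lambda(Y)-\alpha_0\theta(\nu v+\gamma)\\
&=W(Y)+\Lambda(Y)/\tau-\alpha_0\gamma\ \le\ W(Y).
\end{align*}
The last step uses Eq.~\eqref{eq:Lambda} and $\alpha_0\ge\frac12$. It follows that $r_0\le r$.

At $q^\circ=q^{t_{K/2}}$, Eq.~\eqref{eq:gain} now gives $(\Psi r_0)(q^\circ)\le W(t_{K/2})$. Therefore
\[
f_0(q^\circ)-(\Psi r_0)(q^\circ)\ge\Lambda(t_{K/2})\ge\frac{\nu K^2h^2}4\ge\frac{\nu\tau h^2}4.
\]
By Prop.~\ref{prop:reset}, $\mathcal E\ge c_N\Gamma h\sqrt\tau\ge c_N\min\{\Gamma,\Delta\sqrt{\Gamma S}\}$.
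\end{proof}

Taking $S=\Gamma/(1-\alpha)$ removes the restriction on the span. So for fixed $N$ and $\alpha\ge\frac12$, the least worst-case error achievable with $m$ representative feature beliefs is of exact order
\[
\Gamma\min\Big\{\frac1{1-\alpha},\ \frac{m^{-1/(N-1)}}{(1-\alpha)^{3/2}}\Big\}.
\]

\subsection{Hard Aggregation and the Uniform Grid}

Finally, we show that neither the earlier bound nor the customary discretizations can give this order.

\begin{proposition}\label{prop:separation}
Consider a discretization with $m$ points.
\begin{itemize}
\item[(a)] Some problem in $\mathcal P$ has $\epsilon\ge c_N\Delta S$.
\item[(b)] If the discretization is hard, then $\mathcal E\ge c_N\min\{\Gamma,\Delta S\}$.
\item[(c)] The bound in (b) also holds if $N\ge4$, the set $\tilde Q$ is a uniform grid, and the discretization is interpolating.
\end{itemize}
\end{proposition}

\begin{proof}
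For (a) and (b), let $q^\circ$ be a remote belief, and choose $\tilde q$ with $\psi_{q^\circ\tilde q}>0$. Let $\eta=\|q^\circ-\tilde q\|\ge h$, attained at the component $x$. For (b) and (c), we apply Prop.~\ref{prop:reset} with $\tau=S/\Gamma$.

(a) Use one control, a state that never changes, and no observations. Let the cost be $(1-\alpha)S$ at $x$ and $0$ elsewhere. Then $f(q)=Sq(x)$, so $\epsilon\ge\eta S$.

(b) Let $q'=q^\circ+(q^\circ-\tilde q)/(2N\eta)$, which lies in $Q$. With $\theta=2N\eta/(1+2N\eta)$ we have $q^\circ=(1-\theta)\tilde q+\theta q'$. Use one control and no observations, and redraw the state from $q'$ with probability $\theta$ at each stage. Let the cost be $1$ at $x$ and $0$ elsewhere.

The aggregate system never leaves $\tilde q$. The exact belief, $k$ stages after $q^\circ$, is $\tilde q+\big(1-(1-\theta)^{k+1}\big)(q^\circ-\tilde q)/\theta$. Summing the discounted costs, we find that
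\[
\frac{|f_0(q^\circ)-(\Psi r_0)(q^\circ)|}\tau=\frac\eta{1-\alpha_0+\alpha_0\theta}\ge\frac{h\tau}{1+2Nh\tau}\ge c_N\min\{1,\Delta\tau\}.
\]

(c) Let $\rho$ be the resolution, $t=1/(2\rho)$, and $q^\circ=(1-t,t,0,\dots,0)$. The states $x\ge3$ are absorbing. The cost is $1$ at state $3$, $-1$ at state $4$, and $0$ elsewhere. Under the first control, state $1$ moves to $3$ with probability $t$, and state $2$ moves to $4$ with probability $1-t$. The second control exchanges these two destinations. With the remaining probability, the next state is drawn from $q^\circ$. The observation reveals the new state, except that it does not distinguish $1$ from $2$.

From $q^\circ$, states $3$ and $4$ are reached with equal probability under either control, so $f_0(q^\circ)=0$. Since $\beta=0$, a random representative of $q^\circ$ has the form $\tilde q=(1-Y,Y,0,\dots,0)$ with $E\{Y\}=t$. As $Y$ is a multiple of $2t$, we have $|Y-t|\ge t$. The vector $r_0$ has the values $\tau$ and $-\tau$ at the vertices for states $3$ and $4$. The aggregate Bellman equation at $\tilde q$ is therefore
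\[
r_0(\tilde q)=-\alpha_0\tau|Y-t|+\alpha_0\big(1-(1-Y)t-Y(1-t)\big)(\Psi r_0)(q^\circ).
\]
Averaging over $\tilde q$ gives
\[
-\frac{(\Psi r_0)(q^\circ)}\tau=\frac{\alpha_0E\{|Y-t|\}}{1-\alpha_0+2\alpha_0t(1-t)}\ge\frac{t\tau}{2(1+2t\tau)}.
\]
Since $m\ge(\rho/(N-1))^{N-1}$, we have $t\ge c_N\Delta$, and the claim follows.
\end{proof}

\section{Conclusion}

We have separated the error of feature-based belief aggregation into a part due to the features and a part due to the discretization. The second part is controlled by the bias and the information of the discretization, and by the square root of the span of the optimal cost. The squared grid has the same size as the uniform grid and uses at most $N$ weights per belief. It reduces the worst-case horizon dependence of this part from $(1-\alpha)^{-2}$ to $(1-\alpha)^{-3/2}$, and no discretization fixed in advance achieves a better order. We have not determined the best dependence on $N$ in the lower bound. Our results concern the cost approximation, and we leave open whether the associated one-step lookahead policy enjoys a similar improvement.

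\end{document}
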